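# The Minimax Rate of Causal Representation Learning from a Single Video with Instantaneous Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory indicates that videos of an interactive system determine its causal variables, even when some effects act within one frame. It does not say how much video is needed, or how to compute the variables. We answer both questions for $K$ variables that move in small steps, interact through an unknown, state-dependent instantaneous graph, and each admit one partially-perfect intervention. The observation function is nonparametric, with a $\beta$-Hölder Jacobian. Learning from independent pairs of frames then takes exponentially many samples in $K$, but one continuous clip is far more informative. We propose REWIND, a polynomial-time method that recovers the instantaneous graph, and the variables in all $n$ frames with error $n^{-\beta/(2\beta+2)}$, up to a factor polynomial in $K$ and $\log n$. This is the rate of regression in two dimensions, however many variables there are. We prove that it is minimax optimal, up to logarithms, for every $\beta>0$ and $K\ge7$.

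## 1 Introduction

Causal representation learning (Schölkopf et al., 2021) asks for the causal variables behind observations such as images. Videos of an agent acting on its environment are a natural source of data for this task. As Lippe et al. (2023) pointed out, some effects in such videos are faster than the camera. When a robot shifts a tray, the cup on the tray moves in the same frame. Their method, iCITRIS, handles these *instantaneous* effects through *partially-perfect* interventions, which detach a variable from its instantaneous parents but let it remember its past.

The guarantee for iCITRIS concerns the global optimum of a likelihood over all invertible maps, given unlimited data. Its implementation searches for the variables and the graph together, and can stop in local minima. This leaves open whether the variables can be learned with a reasonable amount of data and computation. There is reason for doubt, since the encoder is an unknown smooth function of $K$ variables, and estimating such functions suffers from the curse of dimensionality (Stone, 1982).

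We show that the temporal structure removes the curse, and we determine the resulting rate. To interpret a clip, we need the encoder only along the path that the clip follows. A diffusive path is covered by about $r^{-2}$ balls of radius $r$ in any dimension, and interventions that remember the past keep this path connected. In each ball we can estimate the Jacobian of the encoder. The difficulty is to join these local estimates, because a small bias in each ball can add up to a large error. We cancel this bias by also playing the clip backwards. We prove the following:

- From one clip, the causal variables can be recovered at rate $n^{-\beta/(2\beta+2)}$, and the instantaneous graph exactly. Constants and running time are polynomial in $K$. No sparsity, parametric model, or optimization oracle is needed (Theorem 3.3).
- For $K\ge7$, no estimator improves on this rate by more than logarithmic factors (Theorem 3.4).
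- For the same systems, independent pairs of frames require a sample size exponential in $K$ (Proposition 3.2).
- With two interventions, the upper bound extends to multidimensional variables, instantaneous feedback, and variables that are never intervened upon (Corollary 3.5).

**Related Work.** We build on the settings of Lippe et al. (2022; 2023). Later identifiability results for instantaneous effects rely on sparsity (Li et al., 2025) or nonstationarity (Yamada et al., 2026). Without time, nonparametric identifiability from interventions is due to von Kügelgen et al. (2023) and Varıcı et al. (2024). Wang et al. (2026) identify a latent diffusion from two noise regimes at the population level. Finite-sample guarantees exist for linear mixing (Acartürk et al., 2024; Lee et al., 2026) and for empirical risk minimizers over a function class (Lyu & Fu, 2022). The preprint arXiv:2612.07642 gives an estimator for nonlinear mixing from independent samples. We know of no earlier matching upper and lower bounds for nonparametric mixing with an exponent independent of $K$.

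Several of our tools come from other work. Singer & Coifman (2008) and Levin (2010) use local statistics of increments for nonlinear source separation. Ehsandoust et al. (2017) unmix time derivatives linearly and then integrate, which is the closest precursor of our algorithm. Rank tests on differences of precision matrices are due to Squires et al. (2023). Our cancellation of the bias adapts the forward-backward martingale decomposition of Lyons & Zheng (1988), in the discrete form used by Naor et al. (2006). The lower bound is inspired by Whitney's (1935) function that is not constant on a curve of critical points.

## 2 Relevant Background and Definitions

### 2.1 Temporal intervened sequences with instantaneous effects

In the iTRIS setting of Lippe et al. (2023), latent variables $C^t=(C^t_1,\dots,C^t_K)$ evolve in discrete time. The parents of $C_i^t$ lie at time $t-1$ or at time $t$. The edges within a time step form an acyclic *instantaneous graph* $G$. We observe frames $X^t=h(C^t)\in\mathbb R^N$ and the intervention targets. An intervention is *partially-perfect* if it removes the instantaneous parents of its target.

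We use single targets. Thus $I^t=i$ means that $C^t_i$ is intervened upon, and $I^t=0$ means that no variable is. We call the value of $I^t$ the *regime*. A set of variables is *ancestral* if it contains the parents in $G$ of all its members.

### 2.2 Smoothness and recovery error

Fix $\beta>0$ and put $p=\lceil\beta\rceil-1$. A function belongs to $\mathcal H^\beta(\kappa)$ if its derivatives of orders $0,\dots,p$ are bounded by $\kappa$, and the last one is $(\beta-p)$-Hölder with constant $\kappa$. We use Euclidean norms and the induced operator norms.

On finitely many frames, recovery up to an arbitrary invertible map would be vacuous. We allow only a sign and an offset per variable:
$$\operatorname{err}(\hat C)=\max_i\ \min_{s\in\{\pm1\},\,a\in\mathbb R}\ \max_t\ |s\hat C_i^t+a-C_i^t|.$$

## 3 Recovering Causal Variables from a Single Clip

We first define the model and show why it is hard to learn from isolated transitions. We then state the minimax rate for a whole clip.

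### 3.1 Clips and the challenge of many variables

Write $\Delta C^t=C^t-C^{t-1}$ for $t=1,\dots,n$. We begin with a reference law $Q$. Under $Q$, the vectors $C^0,\xi^1,\dots,\xi^n$ are standard Gaussian, the regimes are uniform on $\{0,\dots,K\}$, all of these are independent, and
$$\Delta C_i^t=\begin{cases}\sum_jB_{ij}(C^{t-1})\,\Delta C_j^t+\sigma_i(C^{t-1})\,\xi_i^t/\sqrt n&\text{if }I^t\ne i,\\[2pt] \xi_i^t/\sqrt n&\text{if }I^t=i.\end{cases}\tag{1}$$
The functions $B_{ij}$ and $\sigma_i>0$ are unknown, and $B_{ij}\equiv0$ unless $j\to i$ is an edge of $G$.

The second line is the example of a partially-perfect intervention given by Lippe et al. (2023). Its step size fixes the unit of $C_i$, and the step itself is unobserved. The scaling $1/\sqrt n$ describes a clip of unit duration with frame rate $n$. Instantaneous effects keep their full strength as $n$ grows.

Let $b_i^\top$ be row $i$ of $B$, and let $u_i=(e_i-b_i)/\sigma_i$. Let $U^0$ have rows $u_i^\top$, and obtain $U^i$ by replacing row $i$ with $e_i^\top$. Then (1) reads $U^{I^t}(C^{t-1})\Delta C^t=\xi^t/\sqrt n$.

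**Definition 3.1.** Let $\kappa\ge2$. A *$(\beta,\kappa)$-clip* consists of frames $X^t=h(C^t)$ and regimes $I^t$ such that:

1. The joint law $P$ of the latent states and regimes satisfies $\mathrm{KL}(P\,\|\,Q)\le\kappa$.
2. Each $U^e$ belongs to $\mathcal H^{\max(\beta,2)}(\kappa)$. At every state, $\|(U^e)^{-1}\|\le\kappa$ and $|\sigma_i-1|\ge1/\kappa$.
3. The Jacobian $Dh$ belongs to $\mathcal H^\beta(\kappa)$, and $|Dh(c)v|\ge|v|/\kappa$ for all $c,v$.

The first condition admits much more than (1). Add to each equation a term $\varrho^t_i$ that depends on the entire past, the regime, and the remaining instantaneous parents. If $\mathbb E(\varrho_i^t)^2\le A^2/n^2$, the chain rule gives $\mathrm{KL}(P\|Q)\le K\kappa^2A^2/2$. After enlarging $\kappa$, this covers arbitrary bounded drifts, including dense and non-Markovian ones, as well as nonlinear instantaneous terms of that size. The second condition asks that an intervention changes the noise level of its target. The third does not require $h$ to be injective, so angles are allowed.

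iCITRIS is trained on triplets $(X^{t-1},X^t,I^t)$. If the triplets are unrelated to each other, no method can be efficient.

**Proposition 3.2.** There is $c=c(\beta)$ such that the following holds for $K\ge7$ and $n\ge K^c$. Suppose we observe the first triplet of each of $n$ independent $(\beta,\kappa)$-clips of one system. For every estimator of their initial states, there is a system for which, with probability at least $1/3$,
$$\operatorname{err}\ge K^{-c}\,n^{-(\beta+1)/(K-1)}.$$

Here the maximum over $t$ in the error runs over the $n$ initial states. The bound stays above $K^{-c}/2$ until $n$ reaches $2^{(K-1)/(\beta+1)}$. The proof is in Appendix A.8.

### 3.2 The minimax rate

An edge can only be detected if it acts at some point in the clip. We call a clip *revealing* if $\max_t|B_{ij}(C^t)|\ge1/\kappa$ for every edge $j\to i$ of $G$. An edge may therefore be inactive most of the time. Throughout, let
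$$\varepsilon=n^{-\beta/(2\beta+2)}.$$

**Theorem 3.3.** For every $\beta>0$ there is $c=c(\beta)$ with the following property. Let $\eta\in(0,1)$, put $\Lambda=(K+\kappa+\log n)/\eta$, and suppose $n\ge\Lambda^c$. For every $(\beta,\kappa)$-clip, outside an event of probability at most $\eta$, the output of REWIND satisfies
$$\operatorname{err}(\hat C)\le\Lambda^c\,\varepsilon\qquad\text{and}\qquad\hat G=G$$
whenever the clip is revealing. REWIND uses only the frames, the regimes, $K$ and $\beta$. For fixed $\beta$, it performs a number of arithmetic operations and eigendecompositions that is polynomial in $n$, $N$ and $K$.

**Theorem 3.4.** For every $\beta>0$ there is $c=c(\beta)$ such that, for $K\ge7$ and $\kappa\ge2$,
$$\inf_{\hat C}\ \sup\ P\big(\operatorname{err}(\hat C)\ge\varepsilon/\log^cn\big)\longrightarrow1\qquad(n\to\infty).$$
The infimum is over all estimators. The supremum is over $(\beta,\kappa)$-clips that are almost surely revealing. The conclusion holds even if the latent law is known.

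Intuitively, the Jacobian is a $\beta$-smooth function on a set of dimension two. It can thus be estimated at rate $n^{-\beta/(2\beta+d)}$ with $d=2$. Theorem 3.3 says that integrating it along the whole clip loses nothing, and Theorem 3.4 says that integrating gains nothing. The rate is $n^{-1/4}$ for a Lipschitz Jacobian and approaches $n^{-1/2}$ as $\beta$ grows. For given $\kappa$, the error bound does not involve the number of pixels $N$.

A second intervention makes acyclicity unnecessary.

**Corollary 3.5.** Let the first $d$ of the $K$ latent coordinates form one multidimensional variable. Replace (1) by two equally likely regimes, where the first $d$ rows of $U^1$ are $e_j^\top$ and those of $U^2$ are $e_j^\top/s_j$. Here $0<s_1<\dots<s_d$ are unknown constants, at distance at least $1/\kappa$ from each other and from $1$. The remaining rows are arbitrary, but the same in both regimes. Keep Definition 3.1, except for the condition on $\sigma_i$. Then, for $n\ge\Lambda^c$, these $d$ coordinates can be recovered in polynomial time with error $\Lambda^c\varepsilon$ and probability at least $1-\eta$.

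The other coordinates may have correlated noise, form instantaneous cycles, and never be intervened upon.

The proof of Theorem 3.3 in Appendix A has four steps. First, we solve the problem at a single point, with an error that does not grow exponentially with the depth of $G$. Second, we control one short window. Third, we show that the reversed clip inherits all sufficiently likely properties of the original. Finally, we use this to cancel the bias between windows.

## 4 Causal Representation Learning with Reversed Windows

REWIND (REversed WINDows) cuts the clip into windows of $m=\lceil\varepsilon^{-2}\rceil$ transitions. In one window, the state moves by about $r=\sqrt{m/n}$, and $r^\beta\asymp m^{-1/2}\asymp\varepsilon$. Each window is processed once forwards and once backwards. Under reversal, each transition keeps its regime. We assume that $m$ divides $n$, and treat the remainder in Appendix A.5. If an operation below is undefined, the output is arbitrary.

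### 4.1 Estimating local covariances

Let $x^0,\dots,x^m$ be the frames of a window, in either direction. Let $V\in\mathbb R^{N\times K}$ contain the top $K$ orthonormal eigenvectors of $\sum_t\Delta x^t(\Delta x^t)^\top$, and put $y^t=V^\top(x^t-x^0)$.

For each regime $e$, fit a matrix polynomial $\hat S^e(y)$ of degree $p$ by least squares to the pairs
$$\big(y^{t-1},\ n\,\Delta y^t(\Delta y^t)^\top\big),\qquad I^t=e.$$

### 4.2 Learning the instantaneous causal graph

From matrices $S^0,\dots,S^K$, form $\Theta^e=(S^e)^{-1}$ and
$$M=\Theta^0+\sum_{i=1}^K(\Theta^i-\Theta^0),\qquad H_A=\sum_{i\in A}\Big(M^{-1/2}(\Theta^i-\Theta^0)M^{-1/2}\Big)^2.\tag{2}$$
A hat indicates that the inputs are the estimates $\hat S^e(y)$. We write $\operatorname{eig}_k$ for the $k$-th largest eigenvalue.

**Causal order.** A set $A$ *passes* if $|A|=K$, or if $\operatorname{eig}_{|A|+1}(\hat H_A)\le\sqrt\varepsilon$ at $y=0$ in every forward window. Starting from $A_0=\emptyset$, obtain $A_k$ by adding to $A_{k-1}$ the smallest new index $i_k$ for which the result passes. The order is thus found before any variable is estimated.

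**Jacobian of the encoder.** Let $\Pi_k$ project onto the top $k$ eigenvectors of $H_{A_k}$, with $\Pi_0=0$. Define
$$w_{i_k}=M^{1/2}\cdot(\text{top unit eigenvector of }\Pi_k-\Pi_{k-1}),\tag{3}$$
and let $W$ have rows $w_i^\top$.

**Edges.** Put $D_i=W^{-\top}(\Theta^i-\Theta^0)W^{-1}$ and, for $j\ne i$,
$$B_{ij}=(D_i)_{ij}\big/\big(1-(D_i)_{ii}\big).\tag{4}$$
The graph $\hat G$ contains $j\to i$ if $|\hat B_{ij}|>\sqrt\varepsilon$ at $y=0$ in some forward window.

### 4.3 Cancelling the accumulated error

Formula (3) leaves a sign open. For each $i$, list all computed vectors $V\hat w_i(y)\in\mathbb R^N$ window by window. Orient each to have a positive inner product with its predecessor.

Let $(\theta_j,\alpha_j)_{j=0}^p$ be the Gauss–Legendre nodes and weights on $[0,1]$. We estimate the displacement within a window by integrating along a chord:
$$\hat d^{\,t}=\sum_{j=0}^p\alpha_j\,\hat W(\theta_jy^t)\,y^t.$$
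Let $\hat d_j^{\to}$ and $\hat d_j^{\leftarrow}$ be the values of $\hat d^{\,m}$ for window $j$ in the two directions. The output at the window boundaries is
$$\hat C^{km}=\frac12\sum_{j=1}^k\big(\hat d_j^{\to}-\hat d_j^{\leftarrow}\big).\tag{5}$$
For $0<t<m$, we set $\hat C^{km+t}=\hat C^{km}+\hat d^{\,t}$, using forward window $k+1$.

Each of the $r^{-2}$ windows contributes an error of about $r\varepsilon$. The triangle inequality only gives a total of $r^{\beta-1}$, which does not even tend to zero for $\beta\le1$. In (5), however, the forward bias of each window cancels the backward bias of the preceding one, since both start in the same state.

## 5 Conclusion and Discussion

We determined the minimax rate for recovering causal variables from one video with instantaneous effects. Its exponent does not depend on the number of variables, and it is attained by regression and linear algebra. The comparison with independent triplets gives partially-perfect interventions a second role. Besides making the variables identifiable, they can keep the trajectory connected, which saves an exponential amount of data.

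The result has limits. Each variable must move little between frames, the interventions must have a state-independent step size, and the frames must be free of pixel noise. REWIND returns the variables on the observed frames and does not provide an encoder for unrelated images. It does not estimate the drift, which a clip of bounded duration cannot determine even when the variables are observed. Our results are theoretical, and we have not optimized $c(\beta)$. The optimal rate for $K\le6$ remains open.

## A Proofs

### A.1 Preliminaries

In A.1–A.6, let $\lambda\ge K+\kappa+\log n$ be a parameter. The letter $c$ denotes constants that depend only on $\beta$. We write $x\lesssim y$ for $x\le\lambda^cy$, and $O(y)$ for a quantity of norm $\lesssim y$.

Put $\rho=r^{\min(\beta,1)}$, so that $r,\varepsilon\lesssim\rho$. We assume $n\ge\lambda^{c_0}$ with $c_0=c_0(\beta)$ large. This makes each $O(\rho)$ term below smaller than any fixed power of $1/\lambda$ that we need.

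Let $a^e=((U^e)^\top U^e)^{-1}$, the covariance of $\sqrt n\,\Delta C^t$ in regime $e$. Its eigenvalues lie in $[\kappa^{-2},\kappa^2]$. Since $U^0$ is triangular in a causal order, we also have $\kappa^{-1}\le\sigma_i\le\kappa$ and $|b_i|\le\kappa^2$.

We use the following standard facts.

**(F1) Perturbation.** Perturbing a symmetric matrix by $\zeta$ in norm moves each eigenvalue by at most $\zeta$. It moves the projection onto the top $k$ eigenvectors by at most an absolute constant times $\zeta/(\operatorname{eig}_k-\operatorname{eig}_{k+1})$ (Davis & Kahan, 1970).

**(F2) Concentration.** A real martingale started at zero, with $k$ increments of conditional sub-exponential norm at most $s$, stays within a constant times $s(\sqrt{kx}+x)$ with probability at least $1-2e^{-x}$. This is Bernstein's inequality. Since $\lambda\ge\log n$, union bounds over $n^c$ such events only change the exponents in $\lesssim$.

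**(F3) Polynomials.** Let $q$ be a polynomial in $K$ variables of degree bounded in terms of $\beta$. Let $\|q\|$ be the Euclidean norm of its coefficients, and let $\xi$ be standard Gaussian. Then $\|q\|$ and $(\mathbb Eq(\xi)^2)^{1/2}$ agree up to factors $\lesssim1$, by the Hermite expansion. A substitution $z\mapsto Tz+v$ changes $\|q\|$ by at most a factor $(K+1+\|T\|+\|T^{-1}\|+|v|)^c$.

For degree at most $p$, hypercontractivity gives $\mathbb Eq^4\le9^p(\mathbb Eq^2)^2$ (Janson, 1997, Theorem 5.10). By the Paley–Zygmund inequality, $q(\xi)^2\ge\frac14\mathbb Eq^2$ with probability at least $9^{-p}/2$.

**(F4) Change of measure.** Every event $\mathcal E$ satisfies $P(\mathcal E)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(\mathcal E))$.

### A.2 Theorem 3.3 – Proof Step 1: The problem at one point

**Lemma A.1.** Fix a state, and let $S^e=W^{-1}a^eW^{-\top}$ with $\|W\|,\|W^{-1}\|\lesssim1$. Suppose $\hat S^e=S^e+O(\varepsilon)$ for all $e$.

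1. If $A$ is ancestral and $|A|<K$, then $\operatorname{eig}_{|A|+1}(\hat H_A)\lesssim\varepsilon$.
2. If $|B_{ij}|\ge1/(2\kappa)$ for some $i\in A$ and $j\notin A$, then $\operatorname{eig}_{|A|+1}(\hat H_A)\gtrsim1$.
3. Given a topological order of $G$, formulas (3) and (4) yield $\hat w_i=\pm W^\top e_i+O(\varepsilon)$ and $|\hat B_{ij}|=|B_{ij}|+O(\varepsilon)$.

*Proof.* We have $\Theta^i-\Theta^0=W^\top D_iW$ with $D_i=e_ie_i^\top-u_iu_i^\top$. Summing gives $M=W^\top W$. Hence $R=WM^{-1/2}$ is orthogonal, and
$$H_A=R^\top\Big(\sum_{i\in A}D_i^2\Big)R.$$
All matrices that are inverted in (2) have eigenvalues $\gtrsim1$, so $\hat H_A=H_A+O(\varepsilon)$.

For a vector $v$, put $\nu=(v_i-b_i^\top v)/\sigma_i^2$. Then
$$D_iv=(v_i-\nu)e_i+\nu b_i,\qquad(\sigma_i^2-1)v_i=\sigma_i^2(v_i-\nu)-b_i^\top v.\tag{6}$$
Since $b_i\perp e_i$, both $|v_i-\nu|$ and $|\nu||b_i|$ are at most $|D_iv|$. It follows that $|v_i||b_i|\lesssim|D_iv|$. Multiplying the second identity by $v_i$ and using $|\sigma_i^2-1|\ge1/\kappa$, we obtain
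$$v_i^2\lesssim|D_iv|\,|v|.\tag{7}$$

Let $|v|=1$ and $\tau^2=\sum_{i\in A}|D_iv|^2$. By (7), the restriction of $v$ to $A$ satisfies $|v_A|^2\lesssim\tau$. In particular, $\tau\gtrsim1$ when $v$ is supported on $A$.

If $A$ is ancestral, each $D_i$ with $i\in A$ has its range in $\mathbb R^A$. Thus $\sum_{i\in A}D_i^2$ has range exactly $\mathbb R^A$, and its nonzero eigenvalues are $\gtrsim1$. With (F1), this proves claim 1.

For claim 2, let $v$ be supported on $A\cup\{j\}$. By (6), $|b_i^\top v|\lesssim|v_i|+\tau$. Hence $|v_j|\lesssim|v_A|+\tau$, and $1=|v|\lesssim\sqrt\tau+\tau$. So $\tau\gtrsim1$ on the unit sphere of a space of dimension $|A|+1$. The Courant–Fischer theorem and (F1) give the claim.

For claim 3, all sets $A_k$ are ancestral. Therefore $\Pi_k-\Pi_{k-1}$ projects onto $R^\top e_{i_k}$, and $M^{1/2}R^\top e_i=W^\top e_i$. Each $\hat\Pi_k$ is computed directly from the inputs across a spectral gap $\gtrsim1$, so its error is $O(\varepsilon)$. Finally, (4) follows from $(D_i)_{ij}=B_{ij}/\sigma_i^2$ and $1-(D_i)_{ii}=\sigma_i^{-2}\gtrsim1$. ∎

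### A.3 Theorem 3.3 – Proof Step 2: One window

Consider a latent window $\omega=(c^0,I^1,c^1,\dots,I^m,c^m)$. Put
$$z^t=(c^t-c^0)/r,\qquad\Xi^t=n\,\Delta c^t(\Delta c^t)^\top-a^{I^t}(c^{t-1}).$$

**Lemma A.2.** Under (1), from any initial state, the following hold with probability at least $1-e^{-3\lambda}$.

- **(R1)** $|z^t|\lesssim1$ and $|\Delta c^t|\lesssim n^{-1/2}$ for all $t$.
- **(R2)** $\frac1m\sum_{t:I^t=e}q(z^{t-1})\,\Xi^t=O(\varepsilon)$ for every regime $e$ and monomial $q$ of degree at most $p(p+3)$.
- **(R3)** $\frac1m\sum_{t:I^t=e}q(z^{t-1})^2\gtrsim\|q\|^2$ for every regime $e$ and polynomial $q$ of degree at most $p$.

We call a window with these properties *regular*.

*Proof.* We have $z^t=m^{-1/2}\sum_{s\le t}U^{I^s}(c^{s-1})^{-1}\xi^s$, so (F2) gives (R1). Stop the process when $|z^t|$ exceeds this bound. The summands in (R2) are then martingale differences with sub-exponential norm $\lesssim1$, and (F2) gives (R2).

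For (R3), define $\tilde z^t$ by the same sum with $c^{s-1}$ replaced by $c^0$. Since $(U^e)^{-1}$ is Lipschitz, the same stopping argument gives $|z^t-\tilde z^t|\lesssim r$. Also, $|\tilde z^t|\le R_0$ for some $R_0\lesssim1$.

Cut the window into $2\ell$ nearly equal blocks, where $\ell=\lceil\lambda^{c_1}\rceil$. The constants $c$ in the next two paragraphs do not depend on $c_1$. By Chernoff's bound, we may assume that every block contains at least $m_1=\lfloor m/(8\ell(K+1))\rfloor$ steps of each regime. We condition on the regimes.

Fix $e$ and $j\le m_1$. Let $t_k$ be the $j$-th step of regime $e$ in block $2k$, and put $v_k=\tilde z^{t_k-1}$ and $v_0=0$. These points have independent Gaussian increments, with covariance eigenvalues in $[(\lambda^c\ell)^{-1},\lambda^c]$. Let $\|q\|=1$. If $|v_{k-1}|\le R_0$, then (F3) shows that $|q(v_k)|\ge\gamma:=(\lambda\ell)^{-c}$ with conditional probability at least $9^{-p}/2$. Hence
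$$\Pr\Big(\max_k|q(v_k)|<\gamma,\ \max_k|v_k|\le R_0\Big)\le\exp(-9^{-p}\ell/2).$$

Take a net of unit polynomials that approximates every unit polynomial within $\gamma/2$ on the ball of radius $R_0$. It can be chosen with log-cardinality at most $\lambda^c\log\ell$. For large $c_1$, we can take a union bound over the net, $j$ and $e$. We obtain $\max_k|q(v_k)|\ge\gamma/2$ for all unit $q$ and all $j,e$.

Replacing $\tilde z$ by $z$ changes $q$ by $O(r)$, which is at most $\gamma/4$. Different values of $j$ use disjoint times. The average in (R3) is therefore at least $m_1\gamma^2/(16m)\gtrsim1$. ∎

**Lemma A.3.** On a regular window, the conclusions of Lemma A.1 hold for the matrices $\hat S^e(0)$ at the state $c^0$. Given a topological order, the signs in (3) can be chosen so that
$$\hat d^{\,t}=c^t-c^0+O(r\varepsilon),\qquad\hat W(y)V^\top=Dh(c^0)^++O(\rho)\tag{8}$$
for all $t\le m$ and $|y|\le\max_t|y^t|$. Here $+$ denotes the pseudoinverse.

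We call this choice the *true signs*.

*Proof.* The argument is deterministic, so it does not matter that $V$ depends on the data.

*Local coordinates.* Let $J=Dh(c^0)$. By (R1) and (R2),
$$\frac nm\sum_t\Delta x^t(\Delta x^t)^\top=J\Big(\frac1m\sum_ta^{I^t}(c^{t-1})\Big)J^\top+O(\rho).$$
The main term has rank $K$, with nonzero eigenvalues $\gtrsim1$. By (F1), $VV^\top J=J+O(\rho)$.

Thus $g(c)=V^\top(h(c)-h(c^0))$ satisfies $\|Dg(c^0)^{-1}\|\lesssim1$. By the inverse function theorem, $g$ is injective on a ball of radius $\gtrsim1$ around $c^0$. Its inverse $f$ is defined on a ball of radius $\gtrsim1$ around $0$, and $f(y^t)=c^t$. By the chain rule, the functions
$$W=Df,\qquad S^e=W^{-1}(a^e\circ f)W^{-\top}$$
have $\beta$-Hölder norm $\lesssim1$ there.

*Regression.* Let $\bar S^e$ be the Taylor polynomial of $S^e$ at $0$ of degree $p$. It approximates $S^e$ within $O(\varepsilon)$ for $|y|\lesssim r$. Since $n^{-\min(\beta,1)/2}\le\varepsilon$, a step of regime $e$ satisfies
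$$n\,\Delta y^t(\Delta y^t)^\top=\bar S^e(y^{t-1})+Dg(c^{t-1})\,\Xi^t\,Dg(c^{t-1})^\top+O(\varepsilon).\tag{9}$$
Use the monomials of degree at most $p$ in $y/r$ as regressors. We have $y^t/r=V^\top Jz^t+O(\rho)$. By (R3) and (F3), their Gram matrix, divided by $m$, has eigenvalues $\gtrsim1$.

Up to $O(\varepsilon)$, Taylor's theorem expresses $y^t/r$ and $Dg(c^t)$ as polynomials in $z^t$ of degrees $p+1$ and $p$, with coefficients $\lesssim1$. Multiply the middle term of (9) by a regressor. The factors in front of the entries of $\Xi^t$ are then polynomials of degree at most $p(p+1)+2p$, up to $O(\varepsilon)$. By (R2) and $\|\Xi^t\|\lesssim1$, the average of this product is $O(\varepsilon)$. The normal equations now give
$$\hat S^e(y)=S^e(y)+O(\varepsilon)\qquad\text{for }|y|\le\max_t|y^t|.$$

*Integration.* Lemma A.1 gives $\hat W(y)=W(y)+O(\varepsilon)$ for suitable signs. Moreover,
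$$c^t-c^0=\int_0^1W(\theta y^t)\,y^t\,d\theta.$$
The integrand is within $O(r\varepsilon)$ of a polynomial of degree $p$ in $\theta$. The quadrature integrates this polynomial exactly, and its weights are positive and sum to one. This proves the first part of (8). The second follows from $W(y)=W(0)+O(\rho)$ and $W(0)V^\top=(VV^\top J)^+$. ∎

### A.4 Theorem 3.3 – Proof Step 3: Reversing the clip

Let $\Omega=(C^0,I^1,\dots,I^n,C^n)$ be the latent path, and let $\Omega^*=(C^n,I^n,\dots,I^1,C^0)$ be its reversal. The chain (1) is in general neither stationary nor reversible. The following weaker property suffices.

**Lemma A.4.** There is $c_2=c_2(\beta)$ such that, for every $\mu\ge K+\kappa+\log n$ and every measurable set $\mathcal A$ of paths,
$$Q(\Omega^*\notin\mathcal A)\le e^{-\mu}+e^{\mu^{c_2}}\,Q(\Omega\notin\mathcal A).$$

*Proof.* In this proof, $\lesssim$ refers to $\mu$. Let $\pi$ be the density of $Q$ with respect to the product of Lebesgue and counting measures. Reversal preserves this product measure. With $\Sigma=\log(\pi(\Omega)/\pi(\Omega^*))$, we get
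$$Q(\Omega^*\notin\mathcal A,\ \Sigma\le x)\le e^x\,Q(\Omega\notin\mathcal A).$$
It remains to show that $\Sigma\lesssim1$ with probability at least $1-e^{-\mu}$.

Write $\Psi_t=(a^{I^t})^{-1}$. Then $\Sigma=\frac12(|C^n|^2-|C^0|^2)+\sum_t\Sigma_t$, where
$$\Sigma_t=\frac12\log\frac{\det\Psi_t(C^{t-1})}{\det\Psi_t(C^t)}+\frac n2(\Delta C^t)^\top\big(\Psi_t(C^t)-\Psi_t(C^{t-1})\big)\Delta C^t.$$
Both $\Psi_t$ and $\log\det\Psi_t$ have first derivatives that are bounded and Lipschitz with constants $\lesssim1$. Expand them to first order at $C^{t-1}$. This writes $\Sigma_t$ as an odd polynomial in $\xi^t$, of size $O(|\Delta C^t|+n|\Delta C^t|^3)$, plus a remainder $O(|\Delta C^t|^2+n|\Delta C^t|^4)$.

With probability at least $1-e^{-\mu}/2$, we have $|C^n|\lesssim1$ and $|\xi^t|\le\mu^c$ for all $t$. The remainders then sum to $O(1)$. The odd terms, multiplied by $\mathbf 1\{|\xi^t|\le\mu^c\}$, are martingale differences by symmetry. They have size $O(n^{-1/2})$. By (F2), their sum is $O(1)$ with probability at least $1-e^{-\mu}/2$. ∎

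### A.5 Theorem 3.3 – Proof Step 4: Final recovery result

*The bias of a window.* Fix the lexicographically first topological order of $G$. For a regular window $\omega$, let
$$E(\omega)=\hat d^{\,m}-(c^m-c^0),$$
computed with this order and the true signs. For other windows, let $E(\omega)=0$. By Lemma A.3, $|E|\lesssim r\varepsilon$ everywhere. Let $\bar E(c)$ be the mean of $E$ over a window of (1) started at $c$.

Let $\omega_1,\omega_2,\dots$ be the windows of $\Omega$. Under $Q$, the sums
$$\sum_{j\le k}\big(E(\omega_j)-\bar E(C^{(j-1)m})\big)\tag{10}$$
form a martingale with $r^{-2}$ increments of size $O(r\varepsilon)$. Let $\mathcal A$ be the set of paths whose windows are all regular and whose sums (10) are all $O(\varepsilon)$. By Lemma A.2 and (F2), $Q(\Omega\notin\mathcal A)\le e^{-\lambda}$.

*The good event.* Choose $\mu=2\Lambda$ and $\lambda=\mu+\mu^{c_2}$. The hypothesis $n\ge\Lambda^c$ ensures $n\ge\lambda^{c_0}$. By Lemma A.4, both $\Omega$ and $\Omega^*$ lie in $\mathcal A$, except with $Q$-probability at most $3e^{-\mu}$. By (F4), the exceptional event has $P$-probability at most $(\kappa+1)/(\mu-2)\le\eta$. From now on, suppose that both paths lie in $\mathcal A$ and that the clip is revealing.

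*Order and graph.* By (R1), $B$ changes by $O(r)$ within a window. Every edge therefore has strength at least $1/(2\kappa)$ at the start of some forward window. By Lemmas A.1 and A.3, a set passes exactly when it is ancestral. REWIND thus finds the order fixed above, and claim 3 of Lemma A.1 gives $\hat G=G$.

*Signs.* The rows of $Dh^+$ have length at least $1/\kappa$. They change by $O(\rho)$ within a window and between adjacent windows. By (8), the signs chosen in Section 4.3 equal the true signs, up to one global sign per variable. We may take these global signs to be positive.

*Variables.* The windows of $\Omega^*$ are the reversed windows $\omega_j^*$, and $\omega_j^*$ starts at $C^{jm}$. Subtracting two of the sums (10) for $\Omega^*$ gives
$$\sum_{j\le k}\big(E(\omega_j^*)-\bar E(C^{jm})\big)=O(\varepsilon).$$
The same function $\bar E$ appears in both directions, so the biases telescope:
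$$\begin{aligned}\hat C^{km}-(C^{km}-C^0)&=\frac12\sum_{j\le k}\big(E(\omega_j)-E(\omega_j^*)\big)\\&=\frac12\big(\bar E(C^0)-\bar E(C^{km})\big)+O(\varepsilon)=O(\varepsilon).\end{aligned}$$
By (8), frames inside a window add an error of $O(r\varepsilon)$. Since $\lambda\le\Lambda^c$, this is the claimed bound.

If $m$ does not divide $n$, apply the argument to the first $m\lfloor n/m\rfloor$ transitions. Add one overlapping forward window that ends at time $n$, include it in the tests of Section 4.2, and continue from the estimate at its first frame. Lemma A.2 makes it regular on the same good event, and it adds an error of $O(r\varepsilon)$.

*Running time.* Each window requires one eigendecomposition of size $N$, least squares fits with $\binom{K+p}{p}$ regressors, and polynomially many operations on $K\times K$ matrices. ∎

### A.6 Corollary 3.5 – Proof

Only Step 1 changes. Put $T=U^1W$. Then
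$$S^1=T^{-1}T^{-\top},\qquad S^2=T^{-1}\operatorname{diag}(s_1^2,\dots,s_d^2,1,\dots,1)\,T^{-\top}.$$
For $j\le d$, the vector $w_j=W^\top e_j$ equals $T^\top e_j$. It satisfies $S^2w_j=s_j^2S^1w_j$ and $w_j^\top S^1w_j=1$. Thus $(S^1)^{1/2}w_j$ is a unit eigenvector of $(S^1)^{-1/2}S^2(S^1)^{-1/2}$, and its eigenvalue is separated from all others by a gap $\gtrsim1$.

Select the estimated eigenvalues that are farther than $\sqrt\varepsilon$ from $1$, in increasing order. By (F1), this yields $\hat w_j=\pm w_j+O(\varepsilon)$. Steps 2–4 now apply to these $d$ rows, with the order and graph omitted. They use acyclicity only through Lemma A.1. ∎

### A.7 Theorem 3.4 – Proof

We construct a function that rises from $0$ to about $1$ along the path while being almost flat at every point of it. In this subsection, $x\preceq y$ means $x\le y\log^cn$ for large $n$.

**The systems.** Take $P=Q$, the empty graph, and $\sigma_i=2$. Let
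$$Y^t=(C_2^t,\dots,C_7^t),\qquad h(c)=c+F(c_2,\dots,c_7)\,e_1.$$
This is a revealing $(\beta,2)$-clip whenever $DF\in\mathcal H^\beta(1/2)$.

Let $\psi$ be the tensor-product cardinal B-spline of order $p+4$ on $\mathbb R^6$, and let $\psi_{l,z}(y)=\psi(2^ly-z)$ for $z\in\mathbb Z^6$. The function $\psi$ is nonnegative, compactly supported and $C^{p+2}$. There are finitely many nonzero weights $\nu_z\ge0$ such that (Chui, 1992, Chapter 4)
$$\sum_z\psi_{l,z}=1,\qquad\psi_{l-1,z'}=\sum_z\nu_{z-2z'}\psi_{l,z},\qquad\sum_{z'}\nu_{z-2z'}=1.\tag{11}$$
Call $(l-1,z')$ a *parent* of $(l,z)$ if $\nu_{z-2z'}>0$. By nonnegativity, the support of a parent contains the support of its child.

Choose $L$ with $2^{-L}\asymp n^{-1/(2\beta+2)}$. We put a prior on
$$F=\sum_{l=0}^L\sum_z\theta_{l,z}\psi_{l,z},\qquad\theta_{l,z}\sim\mathcal N(0,\tau_l^2)\ \text{independent},\qquad\tau_l=\frac{2^{-l(\beta+1)}}{\log^2n},$$
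keeping only splines whose support meets $[-n,n]^6$. There are at most $n^c$ of them, so $\max|\theta_{l,z}|/\tau_l\le c\sqrt{\log n}$ with probability $1-o(1)$. Supports at one level have bounded overlap. Each level then contributes at most $c\log^{-3/2}n$ to the $\beta$-Hölder norm of $DF$. As $L\le c\log n$, the prior gives mass $1-o(1)$ to admissible systems.

**The posterior variance.** Condition on the regimes and on the observed coordinates $2,\dots,K$. The remaining data are $F(Y^0)$ with Gaussian noise of variance $1$, and the increments $F(Y^t)-F(Y^{t-1})$ with independent Gaussian noise of variance at least $1/n$. Hence
$$Z=C_1^n-C_1^0=X_1^n-X_1^0-\big(F(Y^n)-F(Y^0)\big)$$
has a Gaussian posterior. Let $v$ be its variance, and let $\phi=\sum\vartheta_{l,z}\psi_{l,z}$ be any combination of the retained splines, possibly depending on $Y$. The Cauchy–Schwarz inequality for the posterior precision gives
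$$v\ge\frac{\big(\phi(Y^n)-\phi(Y^0)\big)^2}{\sum_{l,z}\vartheta_{l,z}^2/\tau_l^2+\phi(Y^0)^2+n\sum_t\big(\phi(Y^t)-\phi(Y^{t-1})\big)^2}.\tag{12}$$

**The path rarely returns.** Let $\mathcal G$ be the event that $|Y^0|\le\log n$ and $|Y^s-Y^t|\le\sqrt{|s-t|/n}\,\log n$ for all $s,t$. It has probability $1-o(1)$. For $l\le L$, put $R=2^{-l}$ and $b=\lceil nR^2\rceil\le2nR^2$, and define
$$\Gamma_{t,l}=\max\big\{|s-t|/n:\ |Y^s-Y^t|\le R\log^2n\big\}.$$
Suppose $\mathcal G$ holds and $jb\le n\Gamma_{t,l}<(j+1)b$ with $j\ge1$. Then $|Y^{t\pm jb}-Y^t|\le2R\log^2n$ for one of the two signs. Given the regimes, this difference is a Gaussian vector in $\mathbb R^6$ with covariance at least $jR^2\,\mathrm{Id}$. The event therefore has probability $\preceq j^{-3}$, and
$$\mathbb E[\Gamma_{t,l}^2\mathbf 1_{\mathcal G}]\preceq R^4\Big(1+\sum_{j=1}^n(j+1)^2j^{-3}\Big)\preceq16^{-l}.\tag{13}$$

**A function that reads off time.** Work on $\mathcal G$. Call $(l,z)$ *visited* if some $Y^t$ lies in the support of $\psi_{l,z}$, and let $T_{l,z}$ be the first such $t$ divided by $n$. Parents of visited indices are visited. For visited indices, set
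$$\vartheta_{0,z}=T_{0,z},\qquad\vartheta_{l,z}=T_{l,z}-\sum_{z'}\nu_{z-2z'}T_{l-1,z'}\quad(l\ge1).$$
Set all other coefficients to zero. Unvisited splines vanish on the path, so (11) makes the levels telescope there:
$$\phi(Y^t)=\sum_{z\text{ visited}}T_{L,z}\,\psi_{L,z}(Y^t).\tag{14}$$
It follows that $\phi(Y^0)=0$ and $\phi(Y^n)\ge1-\Gamma_{n,L}$. By (13), the numerator of (12) is at least $1/4$ with probability $1-o(1)$.

We next bound the coefficients. Let $l\ge1$. Assign each visited $(l,z)$ to the last multiple $t$ of $b$ at or before its first visit. The supports of this spline and of its parents lie within $R\log^2n$ of $Y^t$. Hence $|\vartheta_{l,z}|\le2\Gamma_{t,l}$. There are at most $4^l+1$ such times $t$, and each receives $\preceq1$ indices. By (13),
$$\mathbb E\Big[\sum_z\vartheta_{l,z}^2\mathbf 1_{\mathcal G}\Big]\preceq4^{-l}.$$
This also holds for $l=0$, where $\preceq1$ indices are visited. The first sum in the denominator of (12) thus has expectation $\preceq\sum_{l\le L}4^{l\beta}\preceq\varepsilon^{-2}$ on $\mathcal G$.

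For the increments, (11) and (14) give
$$\phi(Y^t)-\phi(Y^{t-1})=\sum_{z\text{ visited}}\Big(T_{L,z}-\frac tn\Big)\big(\psi_{L,z}(Y^t)-\psi_{L,z}(Y^{t-1})\big).$$
Boundedly many terms are nonzero, and each has absolute value $\preceq\Gamma_{t,L}\,2^Ln^{-1/2}$. By (13), the last term in the denominator has expectation $\preceq n4^{-L}\asymp\varepsilon^{-2}$ on $\mathcal G$.

**Conclusion.** By Markov's inequality, $v\succeq\varepsilon^2$ with probability $1-o(1)$. If $\operatorname{err}(\hat C)\le u$, then $Z$ lies within $2u$ of one of the two numbers $\pm(\hat C_1^n-\hat C_1^0)$. This has posterior probability at most $8u/\sqrt{2\pi v}$. For $u=\varepsilon/\log^cn$ with $c$ large, the success probability averaged over the prior is therefore $o(1)$, uniformly over estimators. Since the prior gives mass $1-o(1)$ to admissible systems, the theorem follows. ∎

### A.8 Proposition 3.2 – Proof

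Use the latent law of A.7, now with $Y=(C_2,\dots,C_K)$ and $h(c)=c+F(c_2,\dots,c_K)e_1$. Tile $\mathbb R^{K-1}$ by cubes of side $R=(100n)^{-1/(K-1)}$, with a uniformly random offset. Put $\delta=1/(400K)$.

In each cube, place a smooth product bump that vanishes near the boundary and equals one at distance at least $\delta R$ from it. Multiply the bumps by independent random signs and by a height $A$, and let $F$ be their sum. The $\beta$-Hölder norm of $DF$ is at most $K^cAR^{-\beta-1}$. We can thus take $A=K^{-c'}R^{\beta+1}\le0.01$, with $c'=c'(\beta)$, so that every such $h$ is admissible.

Consider the cube containing the initial value of $Y$ in the first triplet.

- With probability at least $0.99$, this point is at distance at least $2\delta R$ from the boundary.
- With probability at least $0.99$, the following step is shorter than $\delta R$. This uses $R\ge(100n)^{-1/6}$ and $n\ge K^c$.
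- With probability at least $1-2nR^{K-1}=0.98$, no frame of another triplet lies in the cube, since all densities are at most one.

Suppose all three events occur, and reveal the offset and all other signs. The sign of this cube then enters the data only through $X_1=C_1\pm A$, where $C_1\sim\mathcal N(0,1)$ is the initial value in the first triplet. It can be guessed with probability at most $1/2+A$.

The initial value $C_1'$ in the second triplet is now known. Unless $|X_1-C_1'|<A$, which has probability at most $A$, the two possible values of $|C_1-C_1'|$ differ by $2A$. An estimator with error below $A/2$ then determines the sign. Consequently,
$$\Pr(\operatorname{err}<A/2)\le0.04+\tfrac12+2A<\tfrac23.$$
This bound holds on average over $F$, and hence for some $F$. Since $A/2\ge K^{-c}n^{-(\beta+1)/(K-1)}$ for a suitable $c$, the proposition follows. ∎
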